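# Universality of Prompt Tuning at the Entropy Limit

Claude

*Autonomous unpublished manuscript*

## Abstract

Prompt tuning is known to be universal: for each accuracy, some transformer can be steered by soft prompts to approximate every Lipschitz sequence-to-sequence function. We determine how long the prompt has to be, including the leading constant. We construct one softmax transformer, independent of the accuracy $\epsilon$ and of the Lipschitz constant, that approximates every such function in a single forward pass. Its prompt consists of $(1+o(1))H_\epsilon/\log_2V$ tokens from a vocabulary of size $V$, where $H_\epsilon$ is the metric entropy of the function class. No model of any kind can use fewer than $H_\epsilon/\log_2V$ tokens. The result holds for a two-letter vocabulary, for every $L^p$ norm including the uniform norm, and for Hölder classes up to any prescribed smoothness. We also show that soft prompts of polynomial magnitude save at most a constant factor over hard prompts with a large vocabulary.

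## 1 Introduction

Large pretrained models are often adapted by placing a learned prompt before the input while the weights stay frozen (Lester et al., 2021; Li and Liang, 2021). The prompt is then the model's only description of the task, and its length is a cost paid on every query.

Wang et al. (2023, Theorem 1) proved that this form of adaptation is universal. For every $\epsilon>0$, $L>0$ and $1\le p<\infty$, they build a transformer whose soft prompts approximate every $L$-Lipschitz map on $[0,1]^{d\times m}$ to within $\epsilon$ in $L^p$. Their network stores all quantized target functions, and the prompt selects one. With $T=(L/\epsilon)^{dm}$, the construction has $2^{\Theta(T\log T)}$ layers, and its prompts have $\Theta(T)$ tokens of $\Theta(\log T)$ bits each. Later work obtained much smaller networks, including fixed ones.

This leaves several basic questions about the cost of universality. How many tokens does a fixed transformer need when they come from a finite vocabulary? Does a transformer need longer descriptions than an unrestricted decoder, given that it must answer in one forward pass? How much can be saved by using soft prompts?

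We answer these questions by comparing prompts with optimal codes. Any scheme that describes a function class to accuracy $\epsilon$ needs $H_\epsilon$ bits, where $H_\epsilon$ is the metric entropy. We show that one transformer attains this bound up to a factor $1+o(1)$. It uses the layers and positional embedding of Wang et al. Our only change to their model is to pad each token with an absolute constant number of zeros.

Our contributions are as follows:

- We construct a single transformer, with one head of size one and one hidden neuron per layer, whose hard prompts have asymptotically minimal length for Lipschitz and Hölder classes in every $L^p$ norm (Theorem 1).
- We show that these classes have an exact entropy constant, and that a code decodable with a constant number of lookups approaches it (Lemmas 1 and 2).
- We prove that soft prompts of polynomial magnitude need $\Omega(T/\log T)$ tokens on every fixed transformer, an order that our hard prompts attain (Theorem 2).
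- We show that neither the unbounded positional embedding nor the padding can simply be dropped (Theorem 3).

## 2 Related Work

**Universality of Soft Prompts.** The theorem of Wang et al. (2023) builds on Yun et al. (2020). Hu et al. (2025) reduced the construction to one attention layer, with feed-forward blocks that still grow as $\epsilon\to0$. Petrov et al. (2024) obtained depth independent of $\epsilon$ for prefix-tuning, with prefix lengths $\epsilon^{-O(D^2)}$ in dimension $D$. Hsu and Lai (2026) proved rates for a fixed random attention layer, using real-valued prompts whose norm grows with their length.

Nakada et al. (2025) use a fixed ReLU-attention transformer and $O(\epsilon^{-D/(2\beta)})$ real-valued tokens for smoothness $\beta$. Their model runs for many generation steps, and Theorem 2 excludes such a length for one softmax pass with polynomially bounded prompts.

**Hard Prompts.** Qiu et al. (2025) showed that prompting a fixed transformer is Turing complete when a chain of thought is allowed. Ma et al. (2025) proved density results for finite vocabularies under conditions on the positional encoding, and showed that density fails in their one-layer model without positional encoding. Yu et al. (2026) studied the complexity and limitations of hard prompts on finite tasks. We know of no earlier result for a fixed transformer and one forward pass in which hard prompts attain the order of the entropy, or its leading constant.

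**Bit Complexity of Approximation.** The order of the entropy of Hölder classes is due to Kolmogorov and Tikhomirov (1959); see Clements (1963) for $L^1$. Encodings in network weights match the entropy in exponent, up to logarithms, or up to constants (Bölcskei et al., 2019; Jiao et al., 2026; Cheng et al., 2026). Theorem 2 is a covering argument of the kind used by Petrova and Wojtaszczyk (2022) for networks and by Meyer et al. (2025) for prompts.

**Techniques.** Our code follows the local coding principle of Lupanov (1965) and the two-level tables of succinct data structures (Jacobson, 1989). Taking medians of shifted copies to obtain uniform error is due to Lu et al. (2021), and the use of $2D+1$ diagonal shifts goes back to Kolmogorov (1957). Transformers are treated as programs by Pérez et al. (2021), Weiss et al. (2021) and Giannou et al. (2023). Extracting monomials from a smooth nonlinearity is classical (Pinkus, 1999).

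## 3 Transformers and Prompts over a Finite Vocabulary

### 3.1 Preliminaries

Inputs and outputs are sequences of $m$ tokens in $\mathbb R^d$. We put $D=dm$, identify $\mathbb R^{d\times m}$ with $\mathbb R^D$, and write $Q=[0,1]^D$. Norms $\|\cdot\|_p$ are entrywise, columns are numbered from $0$, $\log$ has base $2$, and $\sigma$ is the softmax.

**Definition 1 (Transformer).** A layer acts on $\mathbf Z\in\mathbb R^{d'\times N}$ by applying to each column $\mathbf z$ first
$$\mathbf z\mapsto \mathbf z+\sum_{i=1}^h\mathbf W_o^i\mathbf W_v^i\mathbf Z\,\sigma\big((\mathbf W_k^i\mathbf Z)^\top\mathbf W_q^i\mathbf z\big)$$
and then
$$\mathbf z\mapsto\mathbf z+\mathbf W_2\,\mathrm{ReLU}(\mathbf W_1\mathbf z+\mathbf b_1)+\mathbf b_2 .$$
The class $\mathcal T^{h,s,r}$ consists of finite compositions of layers with $h$ heads of size $s$ and $r$ hidden neurons. We call $d'$ the token dimension.

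Wang et al. work in $\mathcal T^{2,1,4}$. Our network lies in its subclass $\mathcal T^{1,1,1}$.

**Definition 2 (Prompted Function).** Let $g$ have token dimension $d'\ge d$, let $\mathbf P\in\mathbb R^{d\times n}$, and put $N=n+m$. Then $g_{\mathbf P}(\mathbf X)$ consists of the first $d$ rows and last $m$ columns of
$$g\left(\begin{bmatrix}\mathbf P&\mathbf X\\ \mathbf 0&\mathbf 0\end{bmatrix}+\mathbf E\right),\qquad \mathbf E_{i,j}=j .$$

Hard prompts take their tokens from the vocabulary
$$\Sigma_V=\Big\{\tfrac{v}{V-1}\mathbf e_1: v=0,\dots,V-1\Big\}.$$
In particular, $\Sigma_2=\{\mathbf 0,\mathbf e_1\}$.

### 3.2 Function Classes and Entropy

The error is $d_p(f_1,f_2)=(\int_Q\|f_1-f_2\|_p^p)^{1/p}$, with $d_\infty(f_1,f_2)=\sup_Q\|f_1-f_2\|_\infty$. As in Wang et al., $\mathcal F_L$ is the class of maps $Q\to Q$ that are $L$-Lipschitz for $\|\cdot\|_p$.

For $\beta=k+\alpha$, with $k\ge0$ an integer and $0<\alpha\le1$, let
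$$[f]_\beta=\max_{|\nu|=k}\ \sup_{x\ne y}\frac{\|\partial^\nu f(x)-\partial^\nu f(y)\|_p}{\|x-y\|_p^\alpha}.$$
The Hölder class $\mathcal C^\beta_{L,M}$ consists of the $C^k$ maps $f:Q\to\mathbb R^D$ with $[f]_\beta\le L$ and $\|\partial^\nu f(0)\|_\infty\le M$ for all $|\nu|\le k$. Thus $\mathcal F_L\subset\mathcal C^1_{L,1}$.

The entropy $H_\epsilon(\mathcal K)$ is the logarithm of the least number of closed $d_p$-balls of radius $\epsilon$ that cover $\mathcal K$. The centers may be any bounded measurable functions.

**Definition 3 (Prompt Length).** We write $n_g(\mathcal K,\epsilon,V)$ for the least $n$ such that every $f\in\mathcal K$ has a prompt $\mathbf P\in\Sigma_V^n$ with $d_p(g_{\mathbf P},f)\le\epsilon$.

Since there are only $V^n$ prompts,
$$n_g(\mathcal K,\epsilon,V)\ \ge\ H_\epsilon(\mathcal K)/\log V. \tag{1}$$
This bound applies to every rule that assigns functions to prompts, even one that depends on $\mathcal K$ and $\epsilon$. Allowing all lengths up to $n$ weakens it by at most one token.

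## 4 Universality of Prompt Tuning with Optimal Length

Our main result is that one transformer attains (1) asymptotically.

**Theorem 1.** There is an absolute constant $c_0$ such that, for all positive integers $d,m,\bar\beta$, there is a transformer $g\in\mathcal T^{1,1,1}$ of token dimension $d+c_0$ with the following property.

Let $1\le p\le\infty$, $L>0$, $M\ge0$ and $0<\beta\le\bar\beta$. Let $\mathcal K=\mathcal C^\beta_{L,M}$, or let $\beta=1$ and $\mathcal K=\mathcal F_L$. Put $T=(L/\epsilon)^{D/\beta}$. Then, as $\epsilon\to0$, uniformly over integers $2\le V\le\sqrt T$,
$$n_g(\mathcal K,\epsilon,V)=(1+o(1))\,\frac{H_\epsilon(\mathcal K)}{\log V}=(\kappa+o(1))\,\frac{T}{\log V},$$
where $\kappa\in(0,\infty)$ depends only on $D,\beta,p$.

The weights of $g$ do not depend on $\epsilon,p,L,M,\beta$ or $V$. Since Lipschitz maps are dense, binary prompts for this one network approximate every continuous map $Q\to Q$ uniformly.

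**Example 1.** Let $d=m=\beta=1$ and $p=\infty$. Here $\kappa=1$ (Kolmogorov and Tikhomirov, 1959). Hence $(1+o(1))L/\epsilon$ binary tokens are necessary and sufficient for $\mathcal F_L$.

The proof has three steps. We build a nearly optimal code that can be decoded locally, write a fixed program that decodes it, and turn the program into a transformer. Asymptotic notation refers to $\epsilon\to0$ and is uniform in $V$ and $f$.

**Building the Local Code.** We first need the entropy to have a leading constant. This ensures that a code which is optimal on a small block remains nearly optimal when repeated over the cube.

**Lemma 1.** There is $\kappa=\kappa(D,\beta,p)\in(0,\infty)$ such that $H_\epsilon(\mathcal K)=(\kappa+o(1))T$ for each class $\mathcal K$ in Theorem 1.

The proof, in Appendix A.2, uses subadditivity. A folding argument then shows that the range constraint in $\mathcal F_L$ does not change the constant.

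Next we cut $Q$ into blocks that each carry $\Theta(\log T)$ bits. At this size, an optimal codebook for one block is short enough to be written in the prompt. Storing a Taylor polynomial for every block would change the leading constant, so we store these only on a coarser grid. Let $\Pi_zf$ denote the Taylor polynomial of $f$ of degree $k$ at $z$.

**Lemma 2.** Fix $\mathcal K=\mathcal C^\beta_{L,M}$ and $0<\eta<1/2$. For small $\epsilon$ and $2\le V\le\sqrt T$, there are positive integers $w,K_0,K,G$ with $K_0\mid K$, and functions $U_0,\dots,U_{V^w-1}:[0,1)^D\to[-1,1]^D$ that are constant on the half-open cells of side $1/G$, such that:

1. $V^w\le\sqrt T$, $\ G\le\log^{O(1)}T$, $\ K_0^D=O(T/\log^4T)$, and
$$wK^D=(1+o(1))(1-\eta)^{-1-D/\beta}\,\kappa T/\log V .$$
2. For each $f\in\mathcal K$ there are indices $I_z$ such that the function
$$\hat f(x)=(\Pi_{z^*}f)(x)+U_{I_z}\big(K(x-z)\big),\qquad z=\frac{\lfloor Kx\rfloor}{K},\quad z^*=\frac{\lfloor K_0x\rfloor}{K_0}, \tag{2}$$
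satisfies $d_p(\hat f,f)\le(1-\eta/2)\epsilon$ and $\sup\|\hat f-f\|_\infty\le\epsilon\log^{O(1)}T$ on $[0,1)^D$.

The proof is in Appendix A.3. Evaluating (2) at a point requires only one polynomial, one index and one codebook entry.

**Writing the Decoder.** We describe the decoder in a small language that acts on the rows of the token matrix.

**Definition 4 (Row Program).** The state consists of rows in $\mathbb R^N$. There are $d$ data rows, initially $[\mathbf P,\mathbf X]\in[0,1]^{d\times N}$, and $\rho$ work rows, initially zero. There are also two read-only rows, $\mathbf 1$ and $\mathbf j=(0,1,\dots,N-1)$. A row program is a finite list of instructions, independent of $N$. Each instruction overwrites one row by one of the following:

- (a) a fixed linear combination of rows, or the ReLU of a row;
- (b) the entrywise product of a row and a scalar row;
- (c) the row $\mathrm{pool}(\mathbf s,\mathbf y)=\langle\sigma(\mathbf s),\mathbf y\rangle\mathbf 1$, where the program must ensure that $\|\mathbf s\|_\infty\le N$.

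The *scalar rows* are $\mathbf 1$, the results of (c), and the results of (a) or (b) applied to scalar rows only. They are constant, and we identify them with numbers. The output is the final content of the data rows.

**Lemma 3.** For all $d,m,\bar\beta$ there is a row program, with $\rho$ bounded by an absolute constant, that has the following property. In the setting of Lemma 2 with $\beta\le\bar\beta$, there is a length $n=(1+o(1))wK^D$ with $n+m$ even. Every $f\in\mathcal K$ has a prompt $\mathbf P\in\Sigma_V^n$ for which the output is $[\mathbf 0,F(\mathbf X)]$, where $\sup_Q\|F\|_\infty=O(1)$ and
$$d_p(F,f)\le(1-\eta/2+o(1))\,\epsilon .$$

The program reads every parameter of the code from the prompt, which is why it does not depend on $\epsilon$. The proof is in Appendix A.4.

**Constructing the Transformer.** Fixed weights must now perform arithmetic at a precision that increases with $N$. We obtain this from an exact identity: one head can compute $\frac N4\tanh(qu)$ by shifting attention between the two halves of the sequence.

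**Lemma 4.** For every row program and every $\gamma>0$ there is $g\in\mathcal T^{1,1,1}$ of token dimension $d+\rho+c_1$, with $c_1$ absolute, such that the following holds for all large even $N$. If the program's output on $[\mathbf P,\mathbf X]$ has entries bounded by $\sqrt N$, then it differs entrywise by at most $N^{-\gamma}$ from the first $d$ rows produced by $g$ on the input of Definition 2.

The proof is in Appendix A.5.

*Proof of Theorem 1.* Apply Lemma 4 to the program of Lemma 3, with $\gamma=2\bar\beta+3$. The resulting $g$ depends only on $d,m,\bar\beta$.

Let $\mathcal K=\mathcal C^\beta_{L,M}$ and fix $\eta$. For small $\epsilon$, the length in Lemma 3 satisfies $N\ge\sqrt T$. Since $\epsilon=LT^{-\beta/D}$, we have $N^{-\gamma}=o(\epsilon)$. Therefore
$$d_p(g_{\mathbf P},f)\le DN^{-\gamma}+d_p(F,f)\le\epsilon$$
for small $\epsilon$. By Lemma 2,
$$n_g(\mathcal K,\epsilon,V)\le(1+o(1))(1-\eta)^{-1-D/\beta}\kappa T/\log V .$$
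As $g$ does not depend on $\eta$, we may let $\eta\to0$. The same upper bound holds for $\mathcal F_L\subset\mathcal C^1_{L,1}$. Lemma 1 and (1) give the matching lower bound for both classes. ∎

## 5 Limitations of Prompt Tuning

The results of this section concern arbitrary transformers, with any number of layers, heads and neurons. We use a stability bound that does not depend on the sequence length.

**Lemma 5.** For every transformer $g$ there is $a>0$ such that
$$\|g(\mathbf Z)-g(\mathbf Z')\|_\infty\le B^a\|\mathbf Z-\mathbf Z'\|_\infty$$
for all $N$, all $B\ge2$, and all $\mathbf Z,\mathbf Z'\in[-B,B]^{d'\times N}$.

### 5.1 Comparison with Soft Prompts

Taking $V=\lfloor\sqrt T\rfloor$ in Theorem 1 gives prompts of length $(2\kappa+o(1))T/\log T$. Real-valued tokens of polynomial magnitude cannot improve this order.

**Theorem 2.** Fix a transformer $g$, a class $\mathcal K$ as in Theorem 1, and $b>0$. Suppose that every $f\in\mathcal K$ is approximated to within $\epsilon$ using a soft prompt of length at most $n$ with entries bounded by $\epsilon^{-b}$. Then $n=\Omega(T/\log T)$. This holds even if the prompt may use all $d'$ rows.

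### 5.2 The Role of Positions and Padding

**Theorem 3.**

1. Suppose that $\mathbf E$ is replaced by an embedding whose entries are bounded uniformly in $N$. For every transformer and finite vocabulary, there are $L$ and $f\in\mathcal F_L$ with $\inf_{\mathbf P}d_p(g_{\mathbf P},f)>0$, where the infimum is over prompts of all lengths.
2. Suppose that $d'=d$ and $m\ge2$, with $\mathbf E$ as in Definition 2. There is a constant map $f:Q\to Q$ such that $d_\infty(g_{\mathbf P},f)\ge1/2$ for every transformer and every soft prompt.

Lemma 5 and both theorems are proved in Appendix A.6.

## 6 Conclusions

For Lipschitz and Hölder classes, prompts for one fixed transformer are asymptotically as short as the descriptions used by the best possible decoder. This holds with two letters, one forward pass and uniform error. With a large vocabulary, hard prompts also attain the optimal order among soft prompts of polynomial magnitude.

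**Limitations.** The weights are constructed rather than trained, attention is unmasked, and the depth depends on $d,m,\bar\beta$. We give neither a rate for the $o(1)$ term nor an efficient method for finding the prompt. We leave open whether padding can be avoided for $p<\infty$, and whether soft prompts of superpolynomial magnitude can beat Theorem 2.

## References

- H. Bölcskei, P. Grohs, G. Kutyniok, P. Petersen. Optimal approximation with sparsely connected deep neural networks. *SIAM J. Math. Data Sci.*, 2019.
- Z. Cheng, L.-L. Wang, Z. Wang. Arbitrary-accuracy neural approximation with optimal neuron count and optimal bit complexity. arXiv:2609.35628, 2026.
- G. F. Clements. Entropies of several sets of real valued functions. *Pacific J. Math.* 13, 1963.
- A. Giannou et al. Looped transformers as programmable computers. *ICML*, 2023.
- A. Hsu, R. Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
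- J. Y.-C. Hu, W.-P. Wang, A. Gilani, C. Li, Z. Song, H. Liu. Fundamental limits of prompt tuning transformers: Universality, capacity and efficiency. *ICLR*, 2025.
- G. Jacobson. Space-efficient static trees and graphs. *FOCS*, 1989.
- Y. Jiao, H. Lin, Y. Luo, W. Shao, J. Z. Yang. Preserving regularity in finite-precision transformer approximation. arXiv:2612.04218, 2026.
- A. N. Kolmogorov. On the representation of continuous functions of many variables by superposition of continuous functions of one variable and addition. *Dokl. Akad. Nauk SSSR* 114, 1957.
- A. N. Kolmogorov, V. M. Tikhomirov. ε-entropy and ε-capacity of sets in function spaces. *Uspekhi Mat. Nauk* 14, 1959.
- B. Lester, R. Al-Rfou, N. Constant. The power of scale for parameter-efficient prompt tuning. *EMNLP*, 2021.
- X. L. Li, P. Liang. Prefix-tuning: Optimizing continuous prompts for generation. *ACL*, 2021.
- J. Lu, Z. Shen, H. Yang, S. Zhang. Deep network approximation for smooth functions. *SIAM J. Math. Anal.*, 2021.
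- O. B. Lupanov. On an approach to the synthesis of control systems: the principle of local coding. *Problemy Kibernetiki* 14, 1965.
- Q. Ma, R. Xu, Y. Cai. Vocabulary in-context learning in transformers: Benefits of positional encoding. arXiv:2511.06376, 2025.
- M. Meyer et al. Memory limitations of prompt tuning in transformers. arXiv:2509.00421, 2025.
- R. Nakada, W. Ji, T. Cai, J. Zou, L. Zhang. A theoretical framework for prompt engineering: Approximating smooth functions with transformer prompts. arXiv:2503.20561, 2025.
- J. Pérez, P. Barceló, J. Marinkovic. Attention is Turing-complete. *JMLR* 22, 2021.
- A. Petrov, P. Torr, A. Bibi. Prompting a pretrained transformer can be a universal approximator. *ICML*, 2024.
- G. Petrova, P. Wojtaszczyk. Limitations on approximation by deep and shallow neural networks. arXiv:2212.02223, 2022.
- A. Pinkus. Approximation theory of the MLP model in neural networks. *Acta Numerica* 8, 1999.
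- R. Qiu, Z. Xu, W. Bao, H. Tong. Ask, and it shall be given: On the Turing completeness of prompting. *ICLR*, 2025.
- Y. Wang, J. Chauhan, W. Wang, C.-J. Hsieh. Universality and limitations of prompt tuning. *NeurIPS*, 2023.
- G. Weiss, Y. Goldberg, E. Yahav. Thinking like transformers. *ICML*, 2021.
- L. Yu, S. Liu, G. Jin, X. Li, X.-S. Gao. On the capability and limitation of hard prompt. arXiv:2609.32302, 2026.
- C. Yun, S. Bhojanapalli, A. S. Rawat, S. Reddi, S. Kumar. Are transformers universal approximators of sequence-to-sequence functions? *ICLR*, 2020.

## A Proof of Lemmas and Theorems

### A.1 Standard Facts

Let $\mathcal B=\mathcal C^\beta_{1,0}$ and $H(t)=H_t(\mathcal B)$. The norm $\|f\|_{\sup}=\sup_Q\|f\|_p$ dominates $d_p$. The letter $C$ denotes constants that depend only on $D$ and $\beta$. A *$K$-block* is a cube $z+Q/K$ with $z\in\{0,1/K,\dots,1-1/K\}^D$. When functions are pasted together, each boundary point is assigned to one block. A choice *costs $b$ bits* if it has at most $2^b$ possible values.

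**(F1) Taylor's theorem.** If $[f]_\beta\le L$ and $|\nu|\le k$, then
$$\|\partial^\nu(f-\Pi_zf)(x)\|_p\le CL\|x-z\|_\infty^{\beta-|\nu|}.$$
Hence, for $f\in\mathcal C^\beta_{L,M}$, all derivatives of order at most $k$ are bounded by $C(L+M)$, and
$$\|f(x)-f(y)\|_p\le C(L+M)\|x-y\|_\infty^{\min(\beta,1)}.$$

**(F2) Rescaling and pasting.** For a $K$-block with corner $z$ and a polynomial $\pi$ of degree at most $k$, the map $y\mapsto K^\beta(f-\pi)(z+y/K)$ has seminorm at most $[f]_\beta$. Also, if $d_p(f_1(z+\cdot/K),f_2(z+\cdot/K))\le t$ on every block, then $d_p(f_1,f_2)\le t$.

**(F3) Polynomials.** Polynomials of degree at most $k$ form a space of fixed dimension. Specifying one of norm at most $M$ to within $t'$ in $\|\cdot\|_{\sup}$ therefore costs $C\log(2+M/t')$ bits. Writing $f=\Pi_0f+(f-\Pi_0f)$ gives
$$H_{t+t'}(\mathcal C^\beta_{L,M})\le H(t/L)+C\log(2+M/t').$$

**(F4) Order of the entropy.** For $0<t\le1$, the class $\mathcal B$ is a union of at most $2^{Ct^{-D/\beta}}$ sets of $\|\cdot\|_{\sup}$-diameter at most $t$ (Kolmogorov and Tikhomirov, 1959).

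Conversely, $H(t)=\Omega(t^{-D/\beta})$ for every $p$. To see this, place a smooth bump of height $cK^{-\beta}$ and arbitrary sign inside each $K$-block, in the first output coordinate. For a small constant $c$, these functions lie in $\mathcal B$. The Gilbert–Varshamov bound gives $2^{\Omega(K^D)}$ of them at mutual $L^1$-distance $\Omega(K^{-\beta})$.

**(F5) Softmax averages.** The Jacobian of $\sigma$ has norm at most $2$ from $\ell_\infty$ to $\ell_1$. Thus
$$|\langle\sigma(\mathbf s),\mathbf y\rangle-\langle\sigma(\mathbf s'),\mathbf y'\rangle|\le\|\mathbf y-\mathbf y'\|_\infty+2\|\mathbf y\|_\infty\|\mathbf s-\mathbf s'\|_\infty .$$
By induction on the instructions, all rows of a fixed row program are bounded by $N^{O(1)}$. Every instruction is $N^{O(1)}$-Lipschitz on such arguments.

### A.2 Proof of Lemma 1

**Step 1: subadditivity.** We claim that for $0<t\le1$ and every integer $K\ge1$,
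$$H\big((t+t^2)K^{-\beta}\big)\le K^D\big(H(t)+C\log(2/t)\big). \tag{3}$$
By (F4), $\mathcal B$ splits into at most $2^{CK^D}$ sets of diameter at most $K^{-\beta}$. Fix one such set and a member $f^0$. For $f$ in this set and each $K$-block, write
$$K^\beta f(z+y/K)=\pi_z(y)+f_z(y),\qquad \pi_z(y)=K^\beta(\Pi_zf)(z+y/K).$$
Then $f_z\in\mathcal B$ by (F2). Define $\pi^0_z$ and $f^0_z$ in the same way from $f^0$. By (F1),
$$\|\pi_z-\pi_z^0\|_{\sup}\le1+\|f_z\|_{\sup}+\|f^0_z\|_{\sup}\le C.$$
So specifying $\pi_z$ to within $t^2$ costs $C\log(2/t)$ bits. Specifying $f_z$ to within $t$ in $d_p$ costs $H(t)$ bits. Pasting the blocks proves (3).

**Step 2: the limit.** Fix $t$. For small $u>0$, apply (3) with $K=\lceil((t+t^2)/u)^{1/\beta}\rceil$. Since $H$ is nonincreasing,
$$\limsup_{u\to0}u^{D/\beta}H(u)\le(t+t^2)^{D/\beta}\big(H(t)+C\log(2/t)\big).$$
Taking the lower limit of the right side as $t\to0$ shows that $\kappa=\lim_{t\to0}t^{D/\beta}H(t)$ exists. By (F4), $0<\kappa<\infty$.

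We have $L\mathcal B\subset\mathcal C^\beta_{L,M}$. Together with (F3), applied with $t=\epsilon-\epsilon^2$ and $t'=\epsilon^2$, this gives $H_\epsilon(\mathcal C^\beta_{L,M})=(\kappa+o(1))T$. The upper bound for $\mathcal F_L$ follows by inclusion.

**Step 3: the range constraint.** Let $\beta=1$, and fix $0<\eta<1$ and an integer $K$. We use a cover of $\mathcal F_L$ to build a cover of $L\mathcal B$.

Let $\phi(u)=\mathrm{dist}(u,2\mathbb Z)$, applied entrywise. This map is $1$-Lipschitz, takes values in $[0,1]$, and is an isometry between consecutive integers. For $f\in L\mathcal B$ and $\theta\in[0,1]$, put $f^\theta=f+\theta\mathbf 1$. Then $\phi\circ f^\theta\in\mathcal F_L$.

Call a $K$-block *bad* if some entry of $f^\theta$ takes an integer value on it. Each entry of $f$ maps a block to an interval of length at most $LD/K$. For uniformly random $\theta$, a block is therefore bad with probability at most $LD^2/K$. Choose $\theta$ so that at most this fraction of blocks is bad. On every other block,
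$$f^\theta=\mathbf a+\mathbf S\,(\phi\circ f^\theta), \tag{4}$$
where $\mathbf a$ is an integer vector with $\|\mathbf a\|_\infty\le LD+2$ and $\mathbf S$ is a diagonal sign matrix.

We describe $f$ by three items:

- The value of $\theta$ to within $\eta\epsilon/D$, the set of bad blocks, and the pairs $(\mathbf a,\mathbf S)$. For fixed $K$ and $\eta$, this costs $O(\log(1/\epsilon))$ bits.
- A center within $\epsilon$ of $\phi\circ f^\theta$. This costs $H_\epsilon(\mathcal F_L)$ bits.
- A uniform $\eta\epsilon$-approximation of $f^\theta$ on each bad block. By (F2)–(F4), this costs $C(L/(K\eta\epsilon))^D+O(\log(1/\epsilon))$ bits per bad block.

On the blocks that are not bad, we substitute the center into (4), which preserves its error. The description thus determines $f$ to within $(1+2\eta)\epsilon$, and
$$H\big((1+2\eta)\epsilon/L\big)\le H_\epsilon(\mathcal F_L)+\frac{CL}{K\eta^{D}}\,T+O(\log(1/\epsilon)).$$
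Divide by $T$. Let $\epsilon\to0$, then $K\to\infty$, then $\eta\to0$. This gives $\liminf H_\epsilon(\mathcal F_L)/T\ge\kappa$. ∎

### A.3 Proof of Lemma 2

**Parameters.** Put
$$w=\Big\lfloor\frac{\log T}{2\log V}\Big\rfloor\ge1,\qquad B=w\log V\in\big[\tfrac14\log T,\tfrac12\log T\big],\qquad S=\lceil\log^4T\rceil .$$
Define $t$ by $\kappa t^{-D/\beta}=(1-\eta)B$, so that $t=\Theta((\log T)^{-\beta/D})$. Let $K$ be the least positive multiple of $S$ with
$$LK^{-\beta}t\le(1-\eta)\epsilon, \tag{5}$$
and put $K_0=K/S$. The real number $K_*$ that gives equality in (5) satisfies
$$K_*^D=(1-\eta)^{-1-D/\beta}\kappa T/B .$$
Since $S=o(K_*)$, we have $K=(1+o(1))K_*$. This proves item 1 apart from the bound on $G$, which is chosen below.

**The codebook.** Let $f\in\mathcal K$. Consider a $K$-block with corner $z$, contained in the $K_0$-block with corner $z^*$. Define
$$f_z(y)=L^{-1}K^\beta(f-\Pi_{z^*}f)(z+y/K).$$
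Since $\|z-z^*\|_\infty\le S/K$, facts (F1) and (F2) show that $f_z$ lies in $\mathcal R=\mathcal C^\beta_{1,CS^\beta}$. By (F3) and Lemma 1,
$$H_{t+t^2}(\mathcal R)\le H(t)+O(\log\log T)=(1-\eta+o(1))B\le B$$
for small $\epsilon$. So $2^B=V^w$ balls of radius $t+t^2$ cover $\mathcal R$.

By (F1), there is $M'=O(S^\beta)$ such that the members of $\mathcal R$ are bounded by $M'$ and have modulus of continuity $M'\|y-y'\|_\infty^{\min(\beta,1)}$. Let $G$ be the least positive integer with $M'G^{-\min(\beta,1)}\le t^2$. Then $G\le\log^{O(1)}T$.

Clip each center entrywise to $[-M',M']$, and then average it over each cell of side $1/G$. Clipping does not increase its distance to any member of $\mathcal R$. Averaging is a contraction for $d_p$, and it moves each member of $\mathcal R$ by at most $t^2$. The resulting step functions $u_I$ therefore cover $\mathcal R$ with radius $t+2t^2$.

**The error.** Put $U_I=LK^{-\beta}u_I$, and choose $I_z$ with $d_p(u_{I_z},f_z)\le t+2t^2$. By (F2) and (5),
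$$d_p(\hat f,f)\le(1-\eta)(1+2t)\epsilon\le(1-\eta/2)\epsilon .$$
The entries of $U_I$ and of $\hat f-f$ are bounded by $2M'LK^{-\beta}\le2M'\epsilon/t\le\epsilon\log^{O(1)}T$, which is below $1$ for small $\epsilon$. ∎

### A.4 Proof of Lemma 3

Put $\gamma=2\bar\beta+3$ and $\delta=N^{-\gamma}$. We call an error *negligible* if it is $O(N^{-c})$ for every fixed $c$.

**Step 1: subroutines.** Instruction (a) provides absolute values, maxima, minima and clipping. We also have
$$N=2\,\mathrm{pool}(\mathbf 0,\mathbf j)+1,\qquad 1/N=\mathrm{pool}(\mathbf 0,\mathrm{ReLU}(\mathbf 1-\mathbf j)).$$
Hence the program can compute any fixed integer power of $N$, and $\mathrm{sum}(\mathbf y)=N\,\mathrm{pool}(\mathbf 0,\mathbf y)$. Each subroutine below uses an absolute number of rows.

*Put and get.* Let $a\in\{0,\dots,N-1\}$ be a scalar. Adding $u\,\mathrm{ReLU}(1-|\mathbf j-a|)$ to a row adds the scalar $u$ to its entry $a$. If $\|\mathbf y\|_\infty\le\Lambda$ for a scalar $\Lambda$, then entry $a$ of $\mathbf y$ is exactly
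$$\mathrm{sum}\big(\mathrm{ReLU}(\mathbf y-\Lambda|\mathbf j-a|)-\mathrm{ReLU}(-\mathbf y-\Lambda|\mathbf j-a|)\big).$$

*Floor.* Define
$$\mathrm{fl}(u)=\mathrm{sum}\big(\mathrm{clip}_{[0,1]}(1+(u-\mathbf j)/\delta)\big)-1 .$$
This equals $\lfloor u\rfloor$ if $0\le u<N$ and $u\notin(i-\delta,i)$ for every integer $i$.

*Read.* Let $\mathbf v$ be the first data row. Define $\mathrm{read}(a,b,\lambda)=\mathrm{pool}(\mathbf s,\mathbf v)$, where
$$\mathbf s=\mathrm{clip}_{[-N,N]}\big(-\lambda|\mathbf j-a|-N\,\mathrm{ReLU}(a-\mathbf j)-N\,\mathrm{ReLU}(\mathbf j-b)\big).$$
Let $0\le a\le b<N$ be integers and let $\lambda\ge0$. Then $e^{s_a}=1$. Each $e^{s_i}$ is within $e^{-N}$ of $e^{-\lambda(i-a)}$ if $a\le i\le b$, and within $e^{-N}$ of $0$ otherwise. Thus
$$\mathrm{read}(a,b,\lambda)=\frac{\sum_{i=a}^be^{-\lambda(i-a)}v_i}{\sum_{i=a}^be^{-\lambda(i-a)}}+O(Ne^{-N}). \tag{6}$$

**Step 2: the prompt.** Number the cubes of each grid lexicographically. The number of a cube is then a fixed polynomial in its integer coordinates and the grid size.

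Let $\ell=\lceil\log^2T\rceil$. A *field* is a run of $\ell$ tokens from $\{\mathbf 0,\mathbf e_1\}\subset\Sigma_V$. It *stores* $u\in[-N,N]$ if its binary fraction is within $2^{-\ell}$ of $(u+N)/(2N)$. The prompt begins with fields that store, in order:

1. the seven parameters $\ell,K_0,K,G,w,\ln V,V^w$;
2. for each $K_0$-block, the $R=D\binom{D+\bar\beta-1}{D}$ coefficients of $\Pi_{z^*}f$ in the monomials of degree at most $\bar\beta-1$;
3. for each $I$ and each cell of side $1/G$, the $D$ entries of $U_I$ on that cell.

There are $n_0=7+RK_0^D+DV^wG^D$ fields. They are followed by the $K^D$ indices $I_z$. Each index is written as $w$ digits in base $V$, most significant first, with digit $v$ represented by the token $\frac v{V-1}\mathbf e_1$. We append one zero token if needed to make $N$ even.

By Lemma 2, $n_0\ell=O(T/\log^2T)=o(T/\log V)$. Hence $n=(1+o(1))wK^D$, and for small $\epsilon$ we have
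$$\sqrt T\le N=O(T),\qquad KG\le N^2 .$$
The length does not depend on the contents of the fields. The Taylor coefficients are $O(1)$ by (F1), and all the listed numbers lie in $[-N,N]$.

Suppose that a field starts at position $a$. By (6), the quantity $N(2\,\mathrm{read}(a,N-1,\ln2)-1)$ is within $O(N2^{-\ell}+N^2e^{-N})$ of the stored number. This error is negligible.

Suppose instead that an index $I$ starts at position $a$. For $b=a+w-1$ and $\lambda=\ln V$, the fraction in (6) equals $I/(V^w-1)$. So $(V^w-1)\,\mathrm{read}(a,a+w-1,\ln V)$ recovers $I$ with negligible error.

**Step 3: evaluation at a safe point.** Call $y\in[0,1)^D$ *safe* if none of its coordinates lies in an interval
$$\Big(\frac i{KG}-\delta,\ \frac i{KG}\Big),\qquad i\in\mathbb Z. \tag{7}$$
The routine $\mathrm{Eval}(y)$ does the following:

1. It reads $\ell$ at position $0$, and the other parameters at positions $\ell,\dots,6\ell$.
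2. For each coordinate $y_i$, it computes $\mathrm{fl}(K_0y_i)$, $\mathrm{fl}(Ky_i)$ and $\mathrm{fl}(G(Ky_i-\mathrm{fl}(Ky_i)))$.
3. It reads the Taylor coefficients, then $I_z$, then the value of $U_{I_z}$ on the relevant cell. Each address is a fixed polynomial in scalars already computed.
4. It evaluates (2).

This is a fixed list of instructions that depends only on $d,m,\bar\beta$.

Let $y$ be safe. Both $K_0$ and $K$ divide $KG$, so all the floors are correct when their arguments are exact. Every other step, given exact arguments, is exact or has negligible error. By (F5), each step amplifies earlier errors by at most $N^{O(1)}$. Since the number of steps is fixed,
$$\mathrm{Eval}(y)=\hat f(y)+\text{a negligible error}, \tag{8}$$
uniformly over safe $y$.

**Step 4: arbitrary inputs.** The program gets the $D$ entries of the input $x$ from the last $m$ columns. With $\Delta=(4D+2)\delta$, it forms
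$$y^{(i)}=(1-\Delta)x+2i\delta\mathbf 1,\qquad i=0,\dots,2D .$$
These points lie in $[0,1)^D$ and satisfy $\|y^{(i)}-x\|_\infty\le\Delta$. Let $F(x)$ be the entrywise median of the vectors $\mathrm{Eval}(y^{(i)})$, computed with maxima and minima. The program clears the data rows and puts $F(x)$ in the last $m$ columns.

In each coordinate, the shifted values are spaced $2\delta$ apart and span $4D\delta<1/(KG)-\delta$. At most one of them therefore lies in the intervals (7), so at least $D+1$ of the points are safe. The median of $2D+1$ numbers lies between the minimum and maximum of any $D+1$ of them.

By (F1), $\|f(y^{(i)})-f(x)\|_\infty=O(\Delta^{\min(\beta,1)})$. This is $o(\epsilon)$, because $\Delta=O(T^{-\gamma/2})$ and $\min(\beta,1)\gamma/2>\beta$. Together with (8), we obtain for every $x\in Q$
$$\|F(x)-f(x)\|_\infty\le\sup_{[0,1)^D}\|\hat f-f\|_\infty+o(\epsilon). \tag{9}$$
By Lemma 2, this shows that $F$ is bounded and proves the error bound for $p=\infty$.

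For $p<\infty$, let $Z$ be the set of inputs with some coordinate within $2\Delta$ of a multiple of $1/(KG)$. Its measure is $O(KG\Delta)=O(N^{-3})$. Outside $Z$, all shifted points are safe and lie in the same cell of side $1/(KG)$ as $x$. On that cell, $\hat f$ is a polynomial with bounded coefficients, so $F(x)=\hat f(x)+O(\Delta)$. On $Z$, (9) bounds the error by $\epsilon\log^{O(1)}T$. Therefore
$$d_p(F,f)\le d_p(\hat f,f)+O(\Delta)+\epsilon N^{-3/p}\log^{O(1)}T\le(1-\eta/2+o(1))\epsilon .$$

**Step 5: the number of rows.** Between subroutine calls, the program keeps only the data rows and scalars. It computes a fixed number of scalars, and by (F5) they are all bounded by $\Lambda=N^c$ for some fixed $c$.

We keep $N$, $\Lambda$ and $1/\delta$ in their own rows. Every other scalar is put into its own entry of a single memory row, and is retrieved with get when needed. This is exact once $N$ exceeds the number of scalars. After long sums and products are split into binary operations, each operation needs an absolute number of rows. Hence $\rho$ is an absolute constant. ∎

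### A.5 Proof of Lemma 4

**Step 1: elementary moves.** A layer with $\mathbf W_o=\mathbf 0$ can add to any rows multiples of the ReLU of an affine combination of rows. Since $y=\mathrm{ReLU}(y)-\mathrm{ReLU}(-y)$, two layers can write an affine combination into a zero row. Two layers can also erase a row, by applying $y\mapsto y-\mathrm{ReLU}(y)$ and then $y\mapsto y+\mathrm{ReLU}(-y)$.

A layer with $\mathbf W_2=\mathbf 0$ and $\mathbf b_2=\mathbf 0$ can add to a row any multiple of
$$\mathsf A(\mathbf q,\mathbf k,\mathbf v)_j=\frac{\sum_ie^{q_jk_i}v_i}{\sum_ie^{q_jk_i}},$$
where $\mathbf q,\mathbf k,\mathbf v$ are linear combinations of rows.

We compute each result in a scratch row, move it to its destination, and erase the scratch rows. An absolute number of extra rows suffices for everything below.

The last input row equals $\mathbf j$. We subtract it from all other rows, which leaves $[\mathbf P,\mathbf X]$ in the data rows and zeros elsewhere. We then compute exactly
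$$N=2\mathsf A(\mathbf 0,\mathbf 0,\mathbf j)+1,\qquad N^{-1}=\mathsf A(\mathbf 0,\mathbf 0,\mathrm{ReLU}(1-\mathbf j)),$$
$$N^{-2}=\mathsf A(\mathbf 0,\mathbf 0,\mathrm{ReLU}(N^{-1}-\mathbf j)),\qquad \boldsymbol\zeta=\mathbf j-(N-1)/2 .$$

**Step 2: a multiplication gate.** Since $N$ is even, every entry of $\boldsymbol\zeta$ has absolute value at least $1/2$. Half of the entries are positive, with mean $N/4$, and the others are their negatives. For a constant row $u$ with $|u|\le1/2$,
$$\mathbf k=\tfrac12\big(|\boldsymbol\zeta+u|-|\boldsymbol\zeta-u|\big)=u\,\mathrm{sign}(\boldsymbol\zeta).$$
Consequently, for every row $\mathbf q$,
$$\mathsf A(\mathbf q,\mathbf k,\boldsymbol\zeta)=\tfrac N4\tanh(u\mathbf q). \tag{10}$$

Fix an integer $l$, to be chosen later. The equations $\sum_{i=1}^la_i\,i=1$ and $\sum_{i=1}^la_i\,i^{2e-1}=0$ for $e=2,\dots,l$ form a nonsingular Vandermonde system. Since $\tanh$ is odd and $\tanh'(0)=1$, the solution satisfies
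$$\Big|\sum_{i=1}^la_i\tanh(it)-t\Big|\le C_l|t|^{2l+1}\qquad(|t|\le1).$$
Put $\mu(\mathbf q,u)=Nu\mathbf q$. By (10), $l$ attention layers accumulate the row $\Psi(\mathbf q,u)=N\sum_ia_i\tanh(iu\mathbf q)$. If $|u|\le1/2$ and $\|u\mathbf q\|_\infty\le2N^{-1/2}\le1$, then
$$\|\Psi(\mathbf q,u)-\mu(\mathbf q,u)\|_\infty\le C_l'N^{1/2-l}. \tag{11}$$

**Step 3: exact simulation using $\mu$.** Call a use of $\mu$ *legal* if $u$ is constant, $|u|\le1/4$ and $\|u\mathbf q\|_\infty\le N^{-1/2}$. For $N\ge4$, the following operations are legal:

| Operation | Formula | Condition |
|---|---|---|
| Divide by $N$ | $\mathbf y/N=\mu(\mathbf y,N^{-2})$ | $\lVert\mathbf y\rVert_\infty\le N$ |
| Multiply by $N$ | $N\mathbf y=\mu(4\mathbf y,1/4)$ | $\lVert N\mathbf y\rVert_\infty\le\sqrt N$ |
| Product | $u\mathbf y=\mu(\mathbf y/N,u)$ | $\lVert\mathbf y\rVert_\infty\le1$ and $\lvert u\rvert\le1/4$ |

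By (F5), there is an integer $c\ge2$ such that every row of the program is bounded by $N^{c-1}$. We represent each row $\mathbf y$ by $\tilde{\mathbf y}=\mathbf y/N^c$, whose entries are bounded by $1/N$. The simulation proceeds as follows.

- At the start, we divide the data rows, and copies of $\mathbf 1$ and $\mathbf j$, by $N$ a total of $c$ times.
- Instruction (a) commutes with positive scaling, so we apply it directly.
- For (b), the required row is $N^c\tilde u\tilde{\mathbf y}$. We take one product and multiply by $N$ a total of $c$ times. All intermediate results are bounded by $1$.
- For (c), multiplying $\tilde{\mathbf s}$ by $N$ a total of $c-1$ times gives $\mathbf s/N$, which is bounded by $1$. Then $\mathsf A(N\mathbf 1,\mathbf s/N,\tilde{\mathbf y})=\mathrm{pool}(\mathbf s,\mathbf y)/N^c$.
- At the end, we multiply each data row by $N$ a total of $c$ times. This is legal because the output is bounded by $\sqrt N$.

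This reproduces the output exactly, in a number $i_0$ of steps that depends on neither $N$ nor $l$.

**Step 4: the error.** Replace every use of $\mu$ by $\Psi$. The result is a transformer in $\mathcal T^{1,1,1}$. Rows that represent scalars remain exactly constant, because $\mathsf A(\mathbf q,\mathbf k,\mathbf v)_j$ depends on $j$ only through $q_j$.

Let $e_i$ be the largest entrywise difference from the exact simulation after $i$ steps. Suppose that $N$ is large and $e_i\le N^{-2}$. The perturbed arguments of a legal call then satisfy the hypotheses of (11). Moreover, each exact step amplifies $e_i$ by at most $N^3$. This is immediate for the elementary moves and for $\mu$, and it follows from (F5) for pooling. Hence
$$e_{i+1}\le N^3e_i+C_l'N^{1/2-l},\qquad e_0=0 .$$
Choose $l\ge3i_0+\gamma+3$. For large $N$, induction gives $e_i\le N^{-\gamma-2}$ for all $i\le i_0$. ∎

### A.6 Proofs for Section 5

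*Proof of Lemma 5.* Attention takes convex combinations of values. Each sublayer therefore maps entries bounded by $B$ to entries bounded by $O(B)$, with a constant independent of $N$. On such inputs, the attention scores are $O(B)$-Lipschitz. By (F5), an attention sublayer is then $O(B^2)$-Lipschitz. An MLP sublayer is $O(1)$-Lipschitz. Composing the sublayers and using $B\ge2$ to absorb constants proves the claim. ∎

*Proof of Theorem 2.* We may assume that $1\le n\le T$. Every entry of the input, including the positional embedding, is then bounded by some $B=T^{O(1)}$ with $B\ge2$.

Round the prompt entries toward zero to multiples of $\epsilon/(DB^a)$, with $a$ from Lemma 5. This changes $g_{\mathbf P}$ by at most $\epsilon$ in $d_p$. There are $T^{O(n)}$ rounded prompts of length at most $n$, and their functions cover $\mathcal K$ with radius $2\epsilon$. Thus $H_{2\epsilon}(\mathcal K)=O(n\log T)$. By Lemma 1, $H_{2\epsilon}(\mathcal K)=\Omega(T)$. ∎

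*Proof of Theorem 3.* For part 1, all input entries are bounded independently of the prompt. By Lemma 5, all the functions $g_{\mathbf P}$ share a Lipschitz constant $\Lambda$ for $\|\cdot\|_\infty$. A continuous $d_p$-limit of such functions is also $\Lambda$-Lipschitz, since a subsequence converges almost everywhere. For $L>\Lambda$, the map $x\mapsto(\min(1,Lx_1),0,\dots,0)$ lies in $\mathcal F_L$ and is not such a limit.

For part 2, take an input whose first two columns are $\mathbf 1$ and $\mathbf 0$. After $\mathbf E$ is added, both equal $(n+1)\mathbf 1$. Every layer maps equal columns to equal columns, so the first two output columns agree. A constant target whose first two columns are $\mathbf 0$ and $\mathbf 1$ is therefore missed by at least $1/2$. ∎
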